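\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\N}{\mathbf{N}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\Hs}{\mathbf{H}}
\newcommand{\Om}{\boldsymbol{\Omega}}
\newcommand{\A}{\boldsymbol{\mathsf{A}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Edir}{\mathcal{E}^{\mathrm{Dir}}}
\newcommand{\MPNN}{\mathsf{MPNN}}

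\title{Energy-dissipating convolutions on graphs are universal}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Residual graph convolutions with symmetric, shared weights decrease a quadratic energy. In the linear case this structure is so rigid that deep models either over-smooth or over-sharpen, and one may expect it to restrict non-linear models too. We prove that it does not restrict what they can compute. Every recurrent ReLU message-passing network is simulated \emph{exactly}, up to a known scale factor, by one ReLU convolution with symmetric weights. The same weights work on all graphs and at all depths, and the overhead in width and depth is independent of both. The energy can be taken strongly convex, with condition number arbitrarily close to one. We also find the precise price of symmetry. If $L\in(1,2)$ is the step size times the largest curvature of the energy, then every bounded computation can be carried by a signal decaying like $\rho^t$ when $\rho<L-1$, whereas not even a cycle of length three can be carried when $\rho>L-1$. It follows that symmetric convolutions reach the limit of what message passing can compute, and that it is undecidable whether they over-smooth. Finally, for non-monotone piecewise-linear activations we obtain exact simulation without decay, even in continuous time.
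\end{abstract}

\section{Introduction}

Message Passing Neural Networks ($\MPNN$s) update each node of a graph from the states of its neighbours. A popular way to make them stable and interpretable is to derive their layers from an energy. \citet{dg} showed that ordinary residual graph convolutions are of this kind once their weights are \emph{symmetric} and \emph{shared} across layers: the features then move so as to decrease a quadratic functional that generalizes the Dirichlet energy.

They also remark, citing an approximation result for feed-forward networks \citep{hu}, that symmetry costs no power. For a single layer repeated indefinitely this is far from clear. A symmetric coupling returns every message to its sender, and the classical theory of symmetric networks says that they settle down. Unconstrained recurrent $\MPNN$s, by contrast, can run any algorithm that respects the invariance of message passing \citep{rg}. This raises a first question:

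\begin{itemize}
\item[Q.1] Can one energy-dissipating convolution, of fixed width, do everything an unconstrained $\MPNN$ does, on graphs of every size and at every depth?
\end{itemize}

For linear layers, \citet{dg} determined the behaviour at large depth. The normalized features approach either the lowest graph frequency (\emph{over-smoothing}) or the highest one (\emph{over-sharpening}), and a comparison of eigenvalues tells which. For non-linear layers they proved that the energy is still dissipated, and left the asymptotics open:

\begin{itemize}
\item[Q.2] Which behaviours can non-linear, energy-dissipating convolutions have in the limit of many layers? Is there again a criterion for over-smoothing?
\end{itemize}

\paragraph{Contributions and outline.} Both answers come from one mechanism: a symmetric ReLU convolution can generate a clock, and use it to block the messages that symmetry sends backwards.
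\begin{itemize}
\item In Section~\ref{sec:univ} we answer Q.1 affirmatively. Symmetric convolutions simulate every ReLU $\MPNN$ exactly (Theorem~\ref{thm:main} and Corollary~\ref{cor:mpnn}), and hence reach the message-passing limit (Corollary~\ref{cor:sum}).
\item In Section~\ref{sec:rate} we answer Q.2 for ReLU by identifying a critical rate of decay. Above it, the updates are sums of geometric sequences, as for a linear model (Theorem~\ref{thm:structure}). Below it, every bounded ReLU dynamics occurs (Corollary~\ref{cor:sharp}). In particular, no algorithm decides over-smoothing (Theorem~\ref{thm:undec}).
\item In Section~\ref{sec:nonmono} we show that non-monotone piecewise-linear activations need neither decay nor a lower bound on the step size (Theorem~\ref{thm:nonmono}).
\end{itemize}

\section{Symmetric convolutions and their energy}

\subsection{Preliminaries on graphs and the $\MPNN$ class}

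\paragraph{Notations and conventions.} Graphs are simple and undirected, with $n$ nodes, adjacency matrix $\mathbf A$, degrees $d_i$ and degree matrix $\mathbf D$. Features are matrices with one row per node and one column per \emph{channel}. We write $[x]_+=\max(x,0)$. Maxima, minima and inequalities between arrays are entrywise. Weights are measured in the operator norm and features in the Frobenius norm.

Messages are propagated by a symmetric matrix $\A$ with non-negative entries. An \emph{envelope} is a positive vector $\kappa\in\R^n$ with $\A\kappa\le\kappa$. Its existence implies $\|\A\|\le1$. The envelope \emph{bounds} $\X$ if $|X_{ir}|\le\kappa_i$ for all $i,r$. For the normalized adjacency $\A=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$, every positive multiple of $(\sqrt{d_i})_i$ is an envelope. For $\A=\mathbf A/n$, positive constants are envelopes.

\paragraph{Unconstrained models.} A \emph{ReLU $\MPNN$} is a recursion
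\begin{equation}\label{eq:mpnn}
\mathbf x_i(k+1)=\mathsf{MLP}\big(\mathbf x_i(k),(\A\X(k))_i\big),
\end{equation}
where $\mathsf{MLP}$ is any ReLU network with biases. After adding channels and intermediate steps (Appendix~\ref{app:cor}), it takes the normal form
\begin{equation}\label{eq:normal}
\X(k+1)=[\X(k)\U+\A\X(k)\V]_+,\qquad \U,\V\in\R^{d\times d}\text{ arbitrary}.
\end{equation}

\subsection{The energy and the step size}

A \emph{symmetric convolution} is the model of \citet{dg} with ReLU activation:
\begin{equation}\label{eq:sym}
\F(t+1)=\F(t)+\big[-\F(t)\Om+\A\F(t)\W-\F(0)\tilde\W\big]_+,\qquad \Om=\Om^\top,\quad \W=\W^\top .
\end{equation}
Since ReLU is positively homogeneous, the step size has been absorbed in the weights. With $f=\mathrm{vec}(\F)$ and $b=\mathrm{vec}(\F(0)\tilde\W)$, the energy is
\[
\mathcal E_\theta(\F)=\langle f,\Hs f\rangle+2\langle b,f\rangle,\qquad \Hs=\Om\otimes\I_n-\W\otimes\A .
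\]
Let $L$ be the largest eigenvalue of $\Hs$. A layer adds $v=[-\Hs f-b]_+$ to $f$, and so changes the energy by
\begin{equation}\label{eq:descent}
-2\|v\|^2+\langle v,\Hs v\rangle\le-(2-L)\|v\|^2 .
\end{equation}
Thus $L<2$ is the \emph{stable range}: the energy decreases at every layer and for every input.

For the normalized adjacency, the Dirichlet energy is $\Edir(\F)=\mathrm{trace}(\F^\top(\I-\A)\F)$. Following \citet{dg}, the dynamics \emph{over-smooths}, or is low-frequency-dominant, if $\Edir(\F(t))/\|\F(t)\|^2\to0$.

\section{Symmetry and computation: overview on related work}

\paragraph{The power of symmetric weights.} \citet{yang} reproduce a prescribed number of graph convolutions with symmetric shared weights, at a width that grows with that number. Synchronous Hopfield networks approach orbits of period at most two \citep{go,mw}. They can simulate terminating computations by means of an internal counter, whose size and weights grow with the running time \citep{orponen}. Analog symmetric networks of fixed size become Turing universal when driven by an \emph{external} oscillator \citep{sima}; this is the closest earlier result to ours. These works contain the idea of sequencing a symmetric network by a dominant clock. It is also known that an imposed update schedule can turn symmetric couplings into one-way wires \citep{gmst}. We use both ideas. Our network, however, is autonomous, runs forever at fixed width, reproduces real-valued features exactly, and does not depend on the graph.

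\paragraph{The limit of many layers.} Over-smoothing and rank collapse have been established for small weights \citep{oono}, for linear layers \citep{dg,roth}, and for non-negative weights \citep{zhang}. Residual connections and normalization can prevent them \citep{scholk}. In continuous time, gradient trajectories of $C^1$ potentials definable in an o-minimal structure do not oscillate \citep{nonosc}. Our results show that stable discrete layers behave very differently.

\paragraph{The general strategy.} We split the features into a \emph{background}, which ignores the data, and a \emph{signal}. Where the background makes a pre-activation negative, the signal is held in place. Where it makes it positive, the signal is overwritten linearly. Where it makes it zero, the signal meets the kink of the ReLU. Our task is to build a background that imposes a suitable schedule and is never disturbed by the signal.

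\section{Symmetric convolutions are universal: exact simulation via an internal clock}\label{sec:univ}

In this Section we address Q.1. The main result needs no source term.

\begin{theorem}\label{thm:main}
Let $\U,\V\in\R^{d\times d}$ and $0<\rho<\varepsilon<1$. There are an integer $P$, a symmetric convolution of width $3d+2P+6$ with
\[
\tilde\W=\mathbf 0,\qquad \|\Om-\I\|+\|\W\|\le\varepsilon,
\]
and node-wise linear maps $\psi_{\mathrm{EN}},\psi_{\mathrm{DE}}$ with the following property. Take any graph, any $\A$ with an envelope $\kappa$, and any solution of \eqref{eq:normal} that is bounded by $\kappa$ at all steps. Start \eqref{eq:sym} from $\mathbf f_i(0)=\psi_{\mathrm{EN}}(\mathbf x_i(0),\kappa_i)$. Then
\begin{equation}\label{eq:exact}
\psi_{\mathrm{DE}}(\F(kP))=\rho^{kP}\,\X(k)\qquad\text{for every }k\ge0 .
\end{equation}
If $\A$ is the normalized adjacency and $\kappa_i\propto\sqrt{d_i}$, then also
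\begin{equation}\label{eq:dir}
\frac{\Edir(\F(kP))}{\|\F(kP)\|^2}\asymp\frac{\Edir(\X(k))}{\|\kappa\|^2},
\end{equation}
with constants independent of the graph, the input and $k$. For fixed $\rho,\varepsilon$ one can take $P=O(\log(1+d+\|\U\|+\|\V\|))$. All weights are rational if $\U,\V,\rho$ are.
\end{theorem}

The spectrum of $\Hs$ lies in $[1-\varepsilon,1+\varepsilon]$. The energy is therefore strongly convex, and by \eqref{eq:descent} it is dissipated for every input. The features converge geometrically to its minimizer $\mathbf 0$. The computation takes place in the normalized features $\F(t)/\|\F(t)\|$, the same object that defines over-smoothing and over-sharpening. The factor $\rho^{kP}$ does not affect a prediction made by sign or by $\arg\max$.

\paragraph{Why does symmetry not interfere?} The signal travels around a ring of three registers, and one of the three hops crosses the edges of the graph. By symmetry, a register holding the signal pushes both its successor and its predecessor. The clock keeps the predecessor inactive at that moment, so the backward message has no effect. The signal also pushes the clock. We arrange that this push either sums to zero or reaches only clock channels that are inactive.

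\paragraph{Removing the bound on the features.} Rescaling $\U$ and $\V$ makes any solution bounded, at the cost of a smaller scale factor.

\begin{corollary}\label{cor:mpnn}
For every ReLU $\MPNN$ and $\varepsilon\in(0,1)$ there are a symmetric convolution with $\|\Om-\I\|+\|\W\|\le\varepsilon$, a node-wise encoder, a linear decoder, an integer $P$ and $s>0$ such that
\[
\psi_{\mathrm{DE}}(\F(kP))=s^k\,(\X(k),\one)\qquad\text{for every }k\ge 0 .
\]
This holds for every graph and input, provided that the encoder receives an envelope $\kappa\ge\one$ bounding $\X(0)$.
\end{corollary}

Sum aggregation has unbounded norm, but it can be recovered by repetition.

\begin{corollary}\label{cor:sum}
For every ReLU $\MPNN$ that aggregates with $\mathbf A$, and every $\varepsilon\in(0,1)$, there is a symmetric convolution that aggregates with $\A=\mathbf A/n$, has $\|\Om-\I\|+\|\W\|\le\varepsilon$, and satisfies
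\[
\psi_{\mathrm{DE}}(\F(knP))=s_k\,(\X(k),\one),\qquad s_k>0,
\]
on every graph and for every $k$. The weights, $P$ and the linear decoder do not depend on the graph. The node-wise encoder receives $n$ and a common bound on the inputs.
\end{corollary}

\citet{rg} proved that recurrent ReLU $\MPNN$s with sum aggregation, given $n$, compute every computable node function that is invariant under colour refinement. This is the limit for message-passing algorithms. By Corollary~\ref{cor:sum}, each such function is also computed, on graphs of all sizes, by one symmetric convolution that dissipates a strongly convex energy. The output is read relative to the last decoded channel.

\section{The interaction between step size and depth: a critical rate}\label{sec:rate}

In this Section we address Q.2. The weights in Theorem~\ref{thm:main} allow $L$ to exceed $1$ by $\varepsilon$, and the signal decays faster than $\varepsilon^t$. We now show that this relation is forced.

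\subsection{Linear behaviour above the critical rate}

\begin{theorem}\label{thm:structure}
Consider any symmetric convolution, graph and input, with $L\le1+\varepsilon$ for some $\varepsilon\ge0$. There are finitely many real numbers $\lambda_j$ and matrices $\C_j$ such that, for every $\rho>\varepsilon$,
\[
\F(t+1)-\F(t)=\sum_j\lambda_j^t\,\C_j+O(\rho^t)\qquad(t\to\infty).
\]
\end{theorem}

Down to the rate $\varepsilon$, a ReLU convolution thus has the same kind of expansion as a linear one. Theorem~\ref{thm:main} says that the remainder can contain anything.

\begin{corollary}\label{cor:sharp}
Let $0\le\varepsilon<1$ and $\rho>0$, and consider symmetric convolutions with $L\le1+\varepsilon$.
\begin{itemize}
\item[(i)] If $\rho<\varepsilon$, they realize \eqref{eq:exact} for every solution of \eqref{eq:normal} bounded by an envelope.
\item[(ii)] If $\rho>\varepsilon$, they cannot realize \eqref{eq:exact} for the sequence $1,0,0,1,0,0,\dots$, whatever the width, source term, input, slowdown $P$ and linear decoder.
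\end{itemize}
\end{corollary}

The sequence in (ii) is one channel of \eqref{eq:normal} when $\U$ is a cyclic permutation of three channels and $\V=\mathbf 0$. Taking $\varepsilon=0$, we see that universality in the sense of \eqref{eq:exact} fails at every rate when $L\le1$. It appears as soon as $L$ may exceed $1$, halfway through the stable range.

\subsection{No criterion for over-smoothing}

By \eqref{eq:dir}, the normalized Dirichlet energy of a symmetric convolution can follow the Dirichlet energy of any bounded ReLU network. The eigenvalue test of the linear theory therefore has no computable analogue.

\begin{theorem}\label{thm:undec}
For every $\varepsilon\in(0,1)$ there is a symmetric convolution with rational weights and $\|\Om-\I\|+\|\W\|\le\varepsilon$ such that, on any fixed connected regular graph with at least two nodes, the following problem is undecidable: given a rational $\F(0)$, does the dynamics over-smooth?
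\end{theorem}

The reduction runs a counter machine at a single node, in the manner of classical simulations by non-symmetric networks \citep{ss}.

\section{Extending the analysis to non-monotone activations}\label{sec:nonmono}

\citet[Theorem 6.1]{dg} proved that $\mathcal E_\theta$ decreases along
\begin{equation}\label{eq:cont}
\dot\F(t)=\sigma\big(-\F(t)\Om+\A\F(t)\W-\F(0)\tilde\W\big)
\end{equation}
whenever $\Om,\W$ are symmetric and $x\sigma(x)\ge0$. This allows activations that are not monotone. For these, the critical rate of Section~\ref{sec:rate} need not exist.

\begin{theorem}\label{thm:nonmono}
Let $\sigma$ be continuous and piecewise linear with finitely many pieces, satisfy $x\sigma(x)\ge0$, and not be monotone. For all $\U,\V\in\R^{d\times d}$ there is a system \eqref{eq:cont} of width $O(d)$ with symmetric $\Om,\W$, a node-wise affine encoder and a linear decoder, such that $\psi_{\mathrm{DE}}(\F(t))=\X(t)$ for all $t\ge0$, on every graph and for every solution of
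\[
\dot\X(t)=[\X(t)\U+\A\X(t)\V]_+
\]
whose pre-activations stay in $[-1,1]$. The same holds for the Euler discretizations of the two systems with any common step size.
\end{theorem}

\section{Conclusions}

\paragraph{Summary and the messages of the work.} A ReLU graph convolution with symmetric, shared weights can reproduce every ReLU $\MPNN$ exactly while dissipating a strongly convex energy. Hence (i) deriving a layer from an energy need not reduce its computational power, even uniformly in the graph and the depth; (ii) the cost of the energy is an attenuation of the signal, with critical rate exactly $L-1$; (iii) dissipation alone gives no control on the normalized features, and no algorithm predicts their over-smoothing.

\paragraph{Limitations and future work.} The simulations use exact arithmetic and start from the image of an encoder. We make no claim about noise, generic initial features, or the weights found by training. The construction uses the node-wise term $\Om$, and the case $\Om=\mathbf 0$ remains open. So do the boundary rate $\rho=L-1$, and other activations such as leaky ReLU and GELU.

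\appendix
\section*{Overview of the appendix}
\begin{itemize}
\item In Appendix~\ref{app:univ} we build the clock and prove Theorem~\ref{thm:main} and its corollaries.
\item In Appendix~\ref{app:rate} we prove Theorem~\ref{thm:structure}, Corollary~\ref{cor:sharp} and Theorem~\ref{thm:undec}.
\item In Appendix~\ref{app:nonmono} we prove Theorem~\ref{thm:nonmono}.
\end{itemize}
Throughout, \emph{step} $t$ is the passage from time $t$ to time $t+1$.

\section{Proofs and additional details of Section~\ref{sec:univ}}\label{app:univ}

\subsection{Backgrounds and clocks}

Fix $\rho\in(0,1)$. A sequence $w$ indexed by $\mathbb Z$ is \emph{$P$-cyclic} if $w(t+P)=\rho^Pw(t)$ for all $t$. A \emph{background} consists of a symmetric matrix $\G$ and a sequence of vectors $y(t)$, cyclic for some period, such that
\[
y(t+1)=\min\big(y(t),\G y(t)\big).
\]
We call $(\G y(t))_a$ the \emph{target} of channel $a$. At step $t$ the channel is \emph{active}, \emph{neutral} or \emph{frozen} according as its target is smaller than, equal to, or larger than $y_a(t)$. We refer to this as its \emph{status}.

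A \emph{$P$-clock} in a background is a set of $P$ channels, indexed by $j$ modulo $P$, with values
\[
c_j(t)=\rho^{k},\qquad k=\text{the largest integer less than $t$ with }k\equiv j \pmod P,
\]
such that channel $j$ is active at the steps $t\equiv j$ and frozen at all others.

The sequence $c_j$ changes only at steps congruent to $j$, and a cyclic sequence that never changes is zero. Matching jumps therefore shows that every $P$-cyclic scalar sequence has a unique expansion
\begin{equation}\label{eq:basis}
w=\sum_{j=0}^{P-1}K_jc_j,\qquad\text{where}\quad K_j=0\iff w(j+1)=w(j).
\end{equation}
A clock can thus supply any cyclic input to further channels. The next lemma shows that their reaction on the clock can be cancelled exactly.

\begin{lemma}\label{lem:add}
Let $(\G,y)$ be a background containing a $P$-clock $c$. Let $y',T$ be cyclic sequences of vectors with $y'(t+1)=\min(y'(t),T(t))$, and let $\G'$ be symmetric. Suppose that
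\[
T-\G'y'=\K c\quad\text{for some matrix }\K,\qquad\text{and that }\K^\top y'\text{ is $P$-cyclic}.
\]
Then for all small $\theta>0$ there is a background $(\G_\theta,(y,\theta y'))$ in which the old channels keep their statuses and the new channels have targets $\theta T$. The new channels are coupled to each other by $\G'$, to the clock $c$ by $\theta\K$, and to nothing else. Moreover $\|\G_\theta\|\to\max(\|\G\|,\|\G'\|)$ as $\theta\to0$.
\end{lemma}

\begin{proof}
Add the stated couplings symmetrically. Subtract $\theta^2\nu_j$ from the diagonal entry of clock channel $j$, where $\nu_j=(\K^\top y')_j(j)/c_j(j)$. The new channels have targets $\theta\K c+\theta\G'y'=\theta T$. Among the old channels only those of the clock have different targets, and the target of channel $j$ changes by
\[
\theta^2\big((\K^\top y')_j-\nu_jc_j\big).
\]
This sequence is $P$-cyclic and vanishes at $t=j$, so it vanishes whenever the channel is active. At all other steps the channel was frozen. By cyclicity this amounts to finitely many strict inequalities, which persist for small $\theta$. Finally, $\G_\theta$ tends to the direct sum of $\G$ and $\G'$.
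\end{proof}

\begin{lemma}\label{lem:clock}
For every $\varepsilon'>\rho$ and every power of two $P$, there is a background with $2P-1$ channels and $\|\G\|<\varepsilon'$ that contains a $P$-clock.
\end{lemma}

\begin{proof}
For $P=1$ take $\G=(\rho)$ and $y(t)=\rho^{t-1}$. Given a $P$-clock, we add a $2P$-clock $y'=(c'_j)$ by Lemma~\ref{lem:add}.

Put $r=\rho^P$ and fix $g\in(\rho,\varepsilon')$, so that $g>r$. Let $\G'$ couple channels $j$ and $j+P$ with weight $g$; then $\|\G'\|=g$. Define the targets
\[
T_j=g\,c'_{j+P}+w_j ,
\]
where $w_j=w_{j+P}$ is $P$-cyclic and $w_j(t)=\rho^t(1-g/r)$ for $t\equiv j\pmod P$. Since $c'_{j+P}(j)=c'_{j+P}(j+P)=\rho^j/r$, we get
\[
T_j(j)=\rho^j=c'_j(j+1),\qquad
T_j(j+P)=\rho^j\big(1+(g/r-1)(1-r)\big)>\rho^j=c'_j(j+P).
\]
So channel $j$ is active at step $j$, with the correct new value, and frozen at step $j+P$. On the other residues modulo $P$, choose $w_j$ so large that both channels $j$ and $j+P$ are frozen.

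By \eqref{eq:basis}, $T-\G'y'=\K c$ for a matrix $\K$ whose rows $j$ and $j+P$ agree. Each sum $c'_j+c'_{j+P}$ is $P$-cyclic, and hence so is $\K^\top y'$. Lemma~\ref{lem:add} now applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\paragraph{Step 1: the registers.} Let $m=d+2$. Define $\E\in\R^{d\times m}$ and $\Q\in\R^{m\times d}$ by their action on row vectors:
\[
x\E=\Big(x_1,\dots,x_d,\,-\sum_rx_r,\,0\Big),\qquad z\Q=(z_1-z_m,\dots,z_d-z_m).
\]
Both have norm $\sqrt{d+1}$, and
\begin{equation}\label{eq:EQ}
\E\one=0,\qquad \one^\top\Q=0,\qquad \E\Q=\I,\qquad [x\E]_+\Q=[x]_+ .
\end{equation}
Fix $\varepsilon'\in(\rho,\varepsilon)$. Let $P\ge4$ be the least power of two for which $\gamma=\rho^{P/4}$ satisfies
\begin{equation}\label{eq:small}
(d+1)\big(\gamma^2(\|\U\|+\|\V\|)+2\gamma\big)\le\varepsilon-\varepsilon' .
\end{equation}
This gives the stated bound on $P$. Put $\lambda=\rho^P=\gamma^4$. We use three \emph{registers} $1,2,3$ of $m$ channels each, and one \emph{helper} channel $h$.

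\paragraph{Step 2: the background.} Take the background of Lemma~\ref{lem:clock}. We attach the registers and the helper to its $P$-clock, with the following statuses.
\begin{center}
\begin{tabular}{lcccc}
\toprule
step modulo $P$ & $0$ & $1$ & $2$ & $3,\dots,P-1$\\
\midrule
register 1 & active & frozen & active & frozen\\
register 2 & neutral & active & frozen & frozen\\
register 3 & frozen & active & active & frozen\\
helper & neutral & active & active & neutral\\
\bottomrule
\end{tabular}
\end{center}
For each row $a\in\{1,2,3,h\}$, choose a positive $P$-cyclic sequence $y_a$ that decreases strictly at the active steps and is unchanged at the others. Choose $P$-cyclic targets with $T_a(t)=y_a(t+1)$ at active and neutral steps, and $T_a(t)>y_a(t)$ at frozen steps. All channels of a register share these sequences.

Let $\G'$ couple the helper to each channel of register 2 with weight $-\beta$, where $\beta=\rho/m$, and have no other entries. Then $\|\G'\|\le\rho$. We specify one of the free targets:
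\[
T_2(2)=T_2(1)+\beta\big(y_h(1)-y_h(2)\big).
\]
This exceeds $T_2(1)=y_2(2)$, as a frozen step requires.

The clock must supply the input $T_2+\beta y_h$ to register 2, and $T_h+m\beta y_2$ to the helper. The first takes the same value at times 1 and 2, by the choice just made. The second takes the same value at times 2 and 3, because $T_h(2)=y_h(3)=y_h(4)=T_h(3)$ and $y_2(2)=y_2(3)$.

All the new sequences are $P$-cyclic, so \eqref{eq:basis} and Lemma~\ref{lem:add} apply. They give a background $(\G,y)$ with $\|\G\|<\varepsilon'$, with $3m+1+(2P-1)=3d+2P+6$ channels, and with the statuses in the table. It has these properties:
\begin{itemize}
\item[(a)] $y(t)$ is constant on each register, and each clock channel has the same coupling to all channels of a given register.
\item[(b)] Register 2 is not coupled to $c_1$, and the helper is not coupled to $c_2$.
\item[(c)] Apart from couplings to the $P$-clock, the only entries of $\G$ involving the new channels join the helper to register 2.
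\end{itemize}

\paragraph{Step 3: the weights.} Let $\C$ and $\W$ be the symmetric matrices whose only non-zero blocks are the following blocks between registers, and their transposes:
\[
\C_{12}=\gamma^2\Q\U\E,\qquad \W_{12}=\gamma^2\Q\V\E,\qquad \C_{23}=\C_{31}=\gamma\Q\E .
\]
Set $\Om=\I-\G-\C$. By \eqref{eq:small}, $\|\Om-\I\|+\|\W\|\le\varepsilon$. The layer \eqref{eq:sym} becomes
\[
\F(t+1)=\max\big(\F(t),\mathcal N\F(t)\big),\qquad \mathcal N\F:=\F(\G+\C)+\A\F\W .
\]
By (a) and \eqref{eq:EQ} we have $\C y(t)=\W y(t)=0$. For a constant $M>0$ to be fixed below, write
\begin{equation}\label{eq:split}
\F(t)=-M\kappa\,y(t)^\top+\Z(t).
\end{equation}
The pre-activation is then
\begin{equation}\label{eq:pre}
\mathcal N\F-\F=M\kappa\,(y-\G y)^\top+(\mathcal N\Z-\Z).
\end{equation}
Suppose that in all active and frozen channels the first term of \eqref{eq:pre} exceeds the second in absolute value. Then, channel by channel,
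\begin{equation}\label{eq:rule}
\Z(t+1)=\begin{cases}
\mathcal N\Z(t)&\text{if active},\\
\max(\Z(t),\mathcal N\Z(t))&\text{if neutral},\\
\Z(t)&\text{if frozen}.
\end{cases}
\end{equation}
We first solve \eqref{eq:rule}, and then verify the supposition.

\paragraph{Step 4: one period.} Assume that at time $kP$ the only non-zero block of $\Z$ is
\begin{equation}\label{eq:inv}
\Z_1(kP)=\lambda^k\X(k)\E .
\end{equation}
Put $\mathbf S=\X(k)\U+\A\X(k)\V$, so that $\X(k+1)=[\mathbf S]_+$. We use \eqref{eq:EQ} and (c) throughout.

\emph{At step $kP$,} the rows of $\Z_1$ sum to zero, so by (a) the clock receives nothing. Register 1 is active and receives zero, so it is erased. Register 3 is frozen. The helper receives zero. Register 2 is neutral. Afterwards the only non-zero block is
\[
\Z_2=\lambda^k\gamma^2[\mathbf S\E]_+ .
\]

\emph{At step $kP+1$,} every channel of the $P$-clock is frozen except $c_1$, which receives nothing by (b). Register 1 is frozen, which blocks the message returning along the edges. Register 2 is active and is erased. Register 3 and the helper are active. Afterwards the only non-zero blocks are some $\Z_h$ and
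\[
\Z_3=\lambda^k\gamma^3[\mathbf S\E]_+\Q\E=\lambda^k\gamma^3\X(k+1)\E .
\]

\emph{At step $kP+2$,} every channel of the $P$-clock is frozen except $c_2$. This receives nothing from the helper by (b), and nothing from register 3 by (a). Register 2 is frozen. Register 3 and the helper are active and are erased. Register 1 is active. Afterwards the only non-zero block is
\[
\Z_1=\lambda^k\gamma^4\X(k+1)\E=\lambda^{k+1}\X(k+1)\E .
\]

\emph{At the remaining steps,} all registers are frozen, and the clock and the helper receive zero. So $\Z$ does not change. The smaller clocks are coupled only to other clock channels, and receive zero at all steps. This proves \eqref{eq:inv} for $k+1$.

\paragraph{Step 5: the margins and the readout.} Since $\kappa$ bounds $\X(k)$ and $\A\kappa\le\kappa$, row $i$ of $\Z$ and of $\mathcal N\Z-\Z$ has entries of size at most $C_0\lambda^k\kappa_i$ during period $k$. By cyclicity, the non-zero entries of $y-\G y$ have size at least $c_0\lambda^k$ during that period. The constants $C_0,c_0>0$ depend only on the construction. Any $M>C_0/c_0$ justifies \eqref{eq:rule}, by induction on $t$.

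Equations \eqref{eq:split} and \eqref{eq:inv} at time $0$ define the linear encoder. Let $\psi_{\mathrm{DE}}(\F)=\F_1\Q$, where $\F_1$ is the block of register 1. This annihilates the background and gives \eqref{eq:exact}. All choices can be made rational when $\U,\V,\rho$ are.

Finally, the clock channels and the bound on $\Z$ give $\|\F(kP)\|\asymp\lambda^k\|\kappa\|$. If $\A\kappa=\kappa$, then
\begin{equation}\label{eq:dirZ}
\Edir(\F(t))=\Edir(\Z(t))\qquad\text{for all }t .
\end{equation}
Since $\Edir(\X)\le\Edir(\X\E)\le(d+1)\Edir(\X)$, we obtain \eqref{eq:dir}. \qed

\subsection{General $\MPNN$s and sum aggregation}\label{app:cor}

\begin{proof}[Proof of Corollary~\ref{cor:mpnn}]
Let the $\mathsf{MLP}$ in \eqref{eq:mpnn} have $\ell$ affine layers. Use $\ell$ blocks of channels. Block $0$ stores $([\mathbf x_i]_+,[-\mathbf x_i]_+,1)$, and block $j\ge1$ stores the $j$-th hidden layer together with a $1$. In cyclic order, each block is the ReLU of a linear function of the previous block and its aggregate. This is a system of the form \eqref{eq:normal}. It has no biases, so if only block $0$ is non-zero initially, then only one block is non-zero at any time. After $k\ell$ steps, block $0$ encodes $(\X(k),\one)$.

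Let $\Gamma\ge2$ be at least the sum of the absolute values of all entries of $\U$ and $\V$. Dividing both matrices by $\Gamma$ multiplies the state at step $k$ by $\Gamma^{-k}$. Because $\A\kappa\le\kappa$, the rescaled system remains bounded by any envelope that bounds its initial state. Apply Theorem~\ref{thm:main} to it, with any $\rho<\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sum}]
Put the network in the form \eqref{eq:normal} with aggregation matrix $\mathbf A$, and let $\Gamma$ be as above. By homogeneity, the encoder may scale the initial state into $[0,1]$. Consider the process with state $(\X,\Y)$, initially $\Y=\mathbf 0$, which at every step performs
\[
(\X,\Y)\leftarrow\Gamma^{-2}(\X,\ \Y+\A\X),\qquad \A=\mathbf A/n,
\]
and at every $n$-th step follows this by $(\X,\Y)\leftarrow([\X\U+\Y\V]_+,\mathbf 0)$. After $j\le n$ applications of the first rule, $(\X,\mathbf 0)$ becomes $\Gamma^{-2j}(\X,j\A\X)$. Hence $n$ steps perform one step of the given network, multiplied by $\Gamma^{-2n}$.

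We check that the process is a ReLU $\MPNN$ with weights independent of $n$. Since $j\Gamma^{-2j}\le\Gamma^{-1}$, the outcome of either rule has entries in $[0,1]$ at every step. For $a\in[0,1]$ and a bit $g$ we have $ga=[a+g-1]_+$, so an $\mathsf{MLP}$ can select between the two outcomes. To produce the bit, each node stores $n$, a position $p$ and a direction $q$, initially $0$ and $1$, and computes in order
\[
p\leftarrow p+q,\qquad g_0=[1-p]_+,\qquad g_1=[p-n+1]_+,\qquad q\leftarrow q+2g_0-2g_1 .
\]
Then $g=g_0+g_1$ equals $1$ at every $n$-th step and $0$ otherwise. Apply Corollary~\ref{cor:mpnn} with $\kappa=n\one$.
\end{proof}

\section{Proofs and additional details of Section~\ref{sec:rate}}\label{app:rate}

The first proof combines a rescaled Lyapunov function, in the spirit of \citet{mw}, with a finite-length argument of \L{}ojasiewicz type.

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
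Let $z_t=-\Hs f_t-b$ be the pre-activation, $v_t=[z_t]_+=f_{t+1}-f_t$ and $w_t=[-z_t]_+$. Put $\N=\I-\Hs$, so that $\N\succeq-\varepsilon\I$. From $z_{t+1}=z_t-\Hs v_t$ we get
\begin{equation}\label{eq:rec}
\N v_t=v_{t+1}+w_t-w_{t+1}.
\end{equation}

\emph{Removing the linear part.} We discard finitely many steps. Delete the coordinates in which eventually $z_t\le0$. There $v_t=0$, so \eqref{eq:rec} holds for a principal submatrix, which we still call $\N$ and which satisfies the same lower bound. Call a remaining coordinate \emph{linear} if eventually $z_t>0$, and \emph{switching} otherwise. In a switching coordinate, each of $v_t$ and $w_t$ vanishes infinitely often.

Let $\mathcal U$ be the span of the eigenvectors of $\N$ that are supported on linear coordinates. Since $w_t\perp\mathcal U$, the projection of $v_t$ onto $\mathcal U$ evolves by multiplication with $\N$. It is therefore a sum of real geometric sequences. Subtract it from $v_t$. This preserves \eqref{eq:rec} and leaves the switching coordinates unchanged. Thus
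\[
v_t\perp\mathcal U,\qquad \langle w_s,v_t\rangle\ge0,\qquad\langle w_t,v_t\rangle=0 .
\]
It remains to prove $\|v_t\|=O(\rho^t)$ for every $\rho>\varepsilon$.

\emph{A rescaled energy inequality.} For $\alpha,\alpha'>0$ put $u=v_t/\alpha$, $u'=v_{t+1}/\alpha'$, $g=\alpha'/\alpha$ and $\delta=u'-u$. By \eqref{eq:rec},
\begin{equation}\label{eq:Nu}
\N u=gu'+(w_t-w_{t+1})/\alpha .
\end{equation}
Insert this in $\langle u',\N u'\rangle-\langle u,\N u\rangle=2\langle\N u,\delta\rangle+\langle\delta,\N\delta\rangle$, and use $2\langle u',\delta\rangle=\|u'\|^2-\|u\|^2+\|\delta\|^2$. The result is
\begin{equation}\label{eq:lyap}
\langle u',(\N-g)u'\rangle-\langle u,(\N-g)u\rangle\ \ge\ (g-\varepsilon)\|\delta\|^2+2\omega,
\qquad\omega:=\langle w_{t+1},u\rangle/\alpha\ge0 .
\end{equation}

Suppose that $\langle v_t,\N v_t\rangle\le\varepsilon\|v_t\|^2$ for all $t$. Taking $\alpha=\rho^t$ and $\alpha'=\rho^{t+1}$ in \eqref{eq:lyap} shows that $\rho^{-2t}\langle v_t,(\N-\rho)v_t\rangle$ is non-decreasing, hence bounded below. It is also at most $-(\rho-\varepsilon)\rho^{-2t}\|v_t\|^2$. This gives $\|v_t\|=O(\rho^t)$. We finish by showing that the supposition always holds.

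\emph{A large Rayleigh quotient keeps increasing.} Assume that at some time $R_t:=\langle u_t,\N u_t\rangle>\varepsilon$, where $u_t=v_t/\|v_t\|$. By \eqref{eq:rec}, $\langle v_t,\N v_t\rangle\le\langle v_t,v_{t+1}\rangle$ and $\|v_{t+1}\|^2\le\langle\N v_t,v_{t+1}\rangle$. Hence $v_{t+1}\neq0$, and $g_t=\|v_{t+1}\|/\|v_t\|$ satisfies $R_t\le g_t\le\|\N\|$. Take $\alpha=\|v_t\|$ and $\alpha'=\|v_{t+1}\|$ in \eqref{eq:lyap}. By induction there is $c>0$ such that, from that time on,
\begin{equation}\label{eq:incr}
R_{t+1}-R_t\ge c\|\delta_t\|^2+2\omega_t .
\end{equation}
So $R_t$ increases to a limit $R$, and $\delta_t,\omega_t\to0$. Since $R_t=g_t\langle u_t,u_{t+1}\rangle-\omega_t$, also $g_t\to R$.

\emph{The direction converges.} Let $\Pi$ be the projection onto the coordinates where both $w_t$ and $w_{t+1}$ vanish. Write $a=\Pi u_t$ and $e=u_t-a$. In every other coordinate one of $u_t,u_{t+1}$ vanishes. Hence $\|e\|\le\|\delta_t\|$ and, by \eqref{eq:Nu},
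\[
\langle e,\N u_t\rangle=-\omega_t,\qquad \Pi\N a-g_ta=g_t\Pi\delta_t-\Pi\N e=O(\|\delta_t\|).
\]
There are finitely many principal submatrices of $\N$, so their eigenvalues other than $R$ stay a fixed distance from $g_t$ for large $t$. Therefore the component of $a$ orthogonal to the $R$-eigenspace of $\Pi\N\Pi$ is $O(\|\delta_t\|)$. It follows that $\langle a,(\N-R)a\rangle=O(\|\delta_t\|^2)$. On the other hand, expanding $a=u_t-e$ gives
\[
\langle a,(\N-R)a\rangle=R_t-R+2\omega_t+O(\|\delta_t\|^2).
\]
With \eqref{eq:incr} we conclude that $R-R_t\le C(R_{t+1}-R_t)$ for large $t$. Thus $R-R_t$ decays geometrically, and by \eqref{eq:incr} so does $\delta_t$. Hence $u_t$ converges to a unit vector $u_\infty\perp\mathcal U$.

\emph{The contradiction.} Each switching coordinate of $u_t$ vanishes infinitely often, so $u_\infty$ is supported on linear coordinates. By \eqref{eq:Nu}, $(w_t-w_{t+1})/\|v_t\|$ converges to $\N u_\infty-Ru_\infty$. This sequence is zero in the linear coordinates. In each switching coordinate it is infinitely often non-positive and infinitely often non-negative. Its limit is therefore zero, and $u_\infty\in\mathcal U$. This is a contradiction.
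\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
Part (i) is Theorem~\ref{thm:main}. For (ii), suppose that a linear functional of $\F(kP)$ equals $\rho^{kP}x_k$, where $(x_k)=1,0,0,1,0,0,\dots$. Apply Theorem~\ref{thm:structure} with a rate in $(\varepsilon,\rho)$, and sum over one period. This gives
\[
\rho^Px_{k+1}-x_k=\sum_ja_j\mu_j^k+o(1)
\]
with real $a_j,\mu_j$. Along even $k$ the sum is a bounded combination of geometric sequences with non-negative ratios, so it converges. But along even $k$ the left side takes each of the values $-1,0,\rho^P$ infinitely often.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:undec}]
There is a two-counter machine for which halting from given counter values is undecidable \citep{minsky}. Encode a running configuration by the indicator vector of its instruction and the numbers $x_j=2^{-n_j}$, where $n_1,n_2$ are the counters. Encode every halted configuration by the zero vector.

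Let $e$ be the sum of the instruction indicators, which equals $1$ while the machine runs. The test $n_j=0$ is the bit $[2x_j-e]_+$. The negation of a bit $g$ is $e-g$, and its product with $a\in[0,2]$ is $[a+2g-2e]_+$. Increments and decrements halve and double $x_j$. Hence one step of the machine is computed by a ReLU network with rational weights, no biases and uniformly bounded intermediate values. This network maps zero to zero. Arrange its layers cyclically, as in Appendix~\ref{app:cor} but without the constant channels. This gives a system \eqref{eq:normal} with $\V=\mathbf 0$.

Apply Theorem~\ref{thm:main} with a rational $\rho$. Put the initial configuration at one node and zeros at the others. Since the graph is regular, we can take $\kappa$ to be a large rational constant, and $\F(0)$ is rational and computable from the counters.

If the machine halts, then $\Z(t)=\mathbf 0$ for all large $t$, and the dynamics over-smooths by \eqref{eq:dirZ}. Otherwise, for infinitely many $k$, the matrix $\X(k)$ has exactly one non-zero row, and that row contains a $1$. Then $\Edir(\X(k))\ge1$, and the dynamics does not over-smooth by \eqref{eq:dir}.
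\end{proof}

\section{Proofs and additional details of Section~\ref{sec:nonmono}}\label{app:nonmono}

The proof adjoins a dual variable that stays at zero, a classical device for giving a system a variational form \citep{bateman}.

\begin{proof}[Proof of Theorem~\ref{thm:nonmono}]
We have $\sigma(0)=0$, and $\sigma$ has pieces of both positive and negative slope. We claim that for some $\delta>0$ and each sign there is a list of at most four pairs $(a_k,b_k)$ with
\begin{equation}\label{eq:port}
\sum_ka_k\,\sigma(b_k+a_ku)=\pm[u]_+\qquad\text{for }|u|\le\delta .
\end{equation}
Let $b_1$ be a breakpoint, where the slope jumps by $J\ne0$. For small $u$, the term $a_1\sigma(b_1+a_1u)$ equals $a_1|a_1|J\,[u]_+$ plus an affine function of $u$. Choose $a_1$ with $a_1|a_1|J=\pm1$. A second term, at a point $b_2$ that is not a breakpoint and has $\sigma(b_2)\neq0$, cancels the constant. Finally, two terms $(a,b)$ and $(-a,b)$, with $b$ not a breakpoint, contribute $2a^2\sigma'(b)u$. Both signs of $\sigma'(b)$ are available, so they can cancel the remaining linear part. This proves the claim.

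For each $r\le d$ and each sign, introduce one channel per pair in the corresponding list. Let $\B_\pm$ be the matrix whose column $r$ has the entries $a_k$ on the channels for $r$ and that sign, and zeros elsewhere. Put $\B_X=(\B_+-\B_-)/2$ and $\B_Y=\B_++\B_-$, and define the symmetric matrices
\[
-\Om=\B_X\U\B_Y^\top+\B_Y\U^\top\B_X^\top,\qquad
\W=\B_X\V\B_Y^\top+\B_Y\V^\top\B_X^\top .
\]
One more channel, equal to $1$ and with zero pre-activation, supplies the biases $b_k$ through $\tilde\W$.

The columns of $\B_+$ and $\B_-$ are non-zero and have disjoint supports. An affine encoder can therefore arrange that
\begin{equation}\label{eq:dual}
\F\B_\pm=\pm\delta\X
\end{equation}
at time $0$. Whenever \eqref{eq:dual} holds, we have $\F\B_X=\delta\X$ and $\F\B_Y=\mathbf 0$. With $\mathbf S=\X\U+\A\X\V$, channel $k$ of the list for $r$ then has pre-activation $b_k+a_k\delta S_{ir}$ at node $i$. Since $|S_{ir}|\le1$, equation \eqref{eq:port} gives $\dot\F\B_\pm=\pm\delta[\mathbf S]_+=\pm\delta\dot\X$.

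Consequently the curve obtained by integrating $\sigma(b_k+a_k\delta S_{ir}(t))$ in each channel satisfies \eqref{eq:dual} at all times, and solves \eqref{eq:cont}. By uniqueness it is the solution. The same computation shows that an Euler step preserves \eqref{eq:dual}. Take $\psi_{\mathrm{DE}}(\F)=\F\B_X/\delta$.
\end{proof}

\end{document}
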